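# Exact Brézis–Haraux-type range formulae for monotone operators composed with the gradient on a convex domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega\subseteq\mathbb R^n$ be bounded, open and convex. Let $\Phi$ be any convex lower semicontinuous function that is finite near the origin and possibly infinite elsewhere, and let $\rho\in L^1(\Omega)$. We prove that every bounded minimizer of $\int(\Phi(\nabla u)-\rho u)$ with zero boundary values satisfies its Euler–Lagrange inclusion with an integrable flux. The flux obeys an estimate whose constants do not depend on $\Phi$, $\Omega$ or $n$.

We also solve the non-variational inclusion $-\operatorname{div}S(\nabla u)\ni\rho$ with an integrable flux. Here $S$ is the sum of a maximal monotone operator with open domain and a normal cone operator, with $0\in\operatorname{int}D(S)$. We assume either that $S$ is $3^*$-monotone and surjective and $\rho\in L^n$, or that $D(S)$ is bounded and $\rho\in L^1$. For laws of these two kinds with bounded domain, the Brézis–Haraux approximation becomes an equality on $L^1$. Both results fail on an annulus.

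*Key words and phrases.* Monotone operator, range of an operator, subdifferential, Brézis–Haraux approximation, gradient constraint

*AMS subject classifications.* 47H05, 49N15, 35J87

## 1 Introduction

Brézis and Haraux ([6]) gave conditions under which the range of a sum of monotone operators has the same closure and interior as the sum of their ranges. Pennanen ([22]) treated compositions $T_A=A^*\circ T\circ A$ in reflexive spaces, and Boţ, Grad and Wanka ([3]) treated them in general Banach spaces. Without reflexivity, an interior point of $A^*(R(T))$ is in general reached only by an extension of $T_A$ to the bidual, as the counterexample in [3] shows. The approximation therefore no longer decides whether the inclusion $\rho\in T_A(u)$ can be solved.

We study this question when $A$ is the gradient and $T$ acts pointwise through a maximal monotone operator $S$ on $\mathbb R^n$. The inclusion then reads

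$$\sigma\in S(\nabla u),\qquad -\operatorname{div}\sigma=\rho\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1}$$

If $D(S)$ is bounded, the natural spaces are $L^\infty$ for the gradient and $L^1$ for the flux $\sigma$. Compactness yields a flux only in the bidual of $L^1$, or among measures. The problem is to find one in $L^1$.

Monotone laws with power or Orlicz growth are covered by classical theory ([15], [17]). Degiovanni and Marzocchi ([13]) proved the Euler–Lagrange equation for finite-valued integrands without upper growth conditions. For extended-valued, essentially smooth integrands, Koch and Kristensen ([19]) obtained an Euler–Lagrange inequality. For laws with bounded domain, the results on integrable fluxes known to us use a special form of the law. They concern:

- elasto-plastic torsion ([4]);
- the transport density ([14], [24]);
- asymptotically radial laws ([2]);
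- the Born–Infeld law $S(p)=p/\sqrt{1-|p|^2}$ ([1], [9], [12]).

We show that on a convex domain no such form is needed. For $S=\partial\Phi$ we require only $0\in\operatorname{int}(\operatorname{dom}\Phi)$. Normalize so that $\Phi\ge\Phi(0)=0$, and let $u$ be a bounded minimizer for $\rho\in L^1$. For any $b>\|u\|_\infty$, Theorem 1 provides a flux with

$$\int_\Omega(\Phi^*(\sigma)-2b\lambda)^+\le 14\,b\int_\Omega|\rho|\min\Big\{1,\frac{|\rho|}{\lambda}\Big\}\qquad\forall\lambda>0. \tag{2}$$

Theorem 2 solves (1) for laws $S=S_0+N_K$ that need not be subdifferentials, where $D(S_0)$ is open and $0\in\operatorname{int}D(S)$. It covers all $\rho\in L^1$ when $D(S)$ is bounded, and all $\rho\in L^n$ when $S$ is $3^*$-monotone and surjective. Unlike several of the works above, we consider only scalar equations, laws independent of $x$, zero boundary values and convex domains.

The proof of (2) uses the Alexandrov–Bakelman–Pucci method in a form close to Cabré's ([10]), barriers built from conjugate functions as in Cellina ([11]), and a nonlinear version of the Brézis–Strauss decomposition ([8]). The proof of Theorem 2 also uses the invariance method of Brézis and Stampacchia ([7]).

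Section 2 fixes the setting. Section 3 treats subdifferentials, and Section 4 treats monotone operators and the role of the hypotheses. Section 5 contains two applications.

## 2 Preliminaries

Throughout, $n\ge2$ and, except in Example 1, $\Omega\subseteq\mathbb R^n$ is bounded, open and convex. Functions are extended by zero outside their domain. We write:

- $X=W_0^{1,1}(\Omega)\cap L^\infty(\Omega)$;
- $[v]_k=\max\{-k,\min\{v,k\}\}$;
- $B_r$ for the closed ball of radius $r$ about $0$;
- $\delta_K$ and $N_K=\partial\delta_K$ for the indicator function and the normal cone operator of a closed convex set $K$;
- $D(S)$, $R(S)$ and $G(S)$ for the domain, range and graph of $S$.

For standard facts on monotone operators see [5] and [23].

**Definition 1.** For a maximal monotone operator $S$ on $\mathbb R^n$ and $y\in L^1(\Omega;\mathbb R^n)$, let
$$T(y)=\{\sigma\in L^1(\Omega;\mathbb R^n):\sigma\in S(y)\text{ a.e.}\}.$$
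With $A=\nabla$ on $X$ and $A^*=-\operatorname{div}$ in the sense of distributions, we put $T_A=A^*\circ T\circ A$.

If $D(S)$ is bounded, this is a composition in the sense of [3]. Indeed, $A$ maps the space $\mathrm{Lip}_0(\Omega)$ of Lipschitz functions vanishing outside $\Omega$ into $Y=L^\infty(\Omega;\mathbb R^n)$, and $T$ takes its values in $L^1\subseteq Y^*$.

**Definition 2.** ([6]) $S$ is *$3^*$-monotone* if $\inf_{(p',s')\in G(S)}(s-s')\cdot(p-p')>-\infty$ for all $p\in D(S)$ and $s\in R(S)$.

We use three elementary facts without comment.

- Equi-integrable sequences have weakly convergent subsequences in $L^1$.
- If $g_j\rightharpoonup g$ in $L^1$ and $v_j\to v$ boundedly in measure, then $\int g_jv_j\to\int gv$.
- An identity $-\operatorname{div}\sigma=g$ with $\sigma,g\in L^1$ may be tested with any function in $\mathrm{Lip}_0(\Omega)$.

Fix $x_0\in\Omega$ and $\theta_k\uparrow1$. Let $R_kv$ be a mollification of $\theta_kv(x_0+(\cdot-x_0)/\theta_k)$, with radii tending to $0$ and so small that $R_k$ maps $L^\infty(\Omega)$ into $C_c^\infty(\Omega)$. Then $\|R_kv\|_\infty\le\|v\|_\infty$ and $R_kv\to v$ in $L^1$. For $v\in X$ the convergence holds in $W^{1,1}$, and Jensen's inequality gives

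$$\int H(\nabla R_kv)\le\int H(\nabla v) \tag{3}$$

for every convex lower semicontinuous $H\ge H(0)=0$.

We call $\Phi$ *regular* if it is $C^\infty$, $\Phi\ge\Phi(0)=0$, and $cI\le\nabla^2\Phi\le CI$ for some $c,C>0$.

**Proposition 1.** ([20, Chapter 4], [16, Chapter 9]) *Let $\Phi$ be regular, let $P$ be a bounded open convex polytope, and let $\Sigma$ be the union of the relative interiors of its facets. If $u\in H^1_0(P)$ and $\operatorname{div}\nabla\Phi(\nabla u)\in L^\infty(P)$, then $u\in C(\overline P)\cap C^1(P\cup\Sigma)\cap W^{2,m}_{\rm loc}(P)$ for every $m<\infty$.*

The next lemma is the usual truncation argument. We denote by $c_n$ the constant in the Sobolev inequality $\|v\|_{n/(n-1)}\le c_n\|\nabla v\|_1$.

**Lemma 1.** *Let $\rho\in L^n(\Omega)$ and $M=1+c_n\|\rho\|_n$. Suppose that $v\in W_0^{1,1}(\Omega)$ satisfies*
$$\int_{\{|v|>k\}}(M|\nabla v|-C)\le\int|\rho|\,|v-[v]_k|\qquad\forall k\ge0 .$$
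*Then $\|v\|_\infty$ is bounded in terms of $n$, $C$ and $|\Omega|$.*

*Proof.* The Hölder and Sobolev inequalities give $\|\nabla(v-[v]_k)\|_1\le C|\{|v|>k\}|$. Hence $y(k)=\|v-[v]_k\|_1$ satisfies
$$y\le c_nC(-y')^{1+1/n}\ \text{ a.e.},\qquad y(0)\le c_nC|\Omega|^{1+1/n}.$$
So $y^{1/(n+1)}$ decreases at least at a fixed rate until it vanishes. □

## 3 The range of the subdifferential of a convex integral functional composed with the gradient

We first prove (2) for regular integrands on polytopes. The constants do not depend on the ellipticity of $\Phi$, so the estimate will survive approximation.

**Lemma 2.** *In the setting of Proposition 1, put $\sigma=\nabla\Phi(\nabla u)$ and $\rho=-\operatorname{div}\sigma$. If $b\ge\|u\|_\infty$ and $\mu\ge\|\rho\|_\infty$ are positive, then*
$$|\{\Phi^*(\sigma)>2b\mu\}|\le3\mu^{-2}\|\rho\|_2^2 .$$

*Proof.* *Step 1: the flux on the boundary.* Let $y\in\Sigma$ have outer unit normal $\nu=\nu(y)$, and write $\nabla u(y)=\alpha(y)\nu$. Put $g(\theta)=\Phi(\theta\nu)$. Then $g'(\theta)=\nu\cdot\nabla\Phi(\theta\nu)$ is strictly increasing, $g'(0)=0$, and
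$$\Phi^*(\nabla\Phi(\theta\nu))=\theta g'(\theta)-g(\theta)=g^*(g'(\theta)).$$
Choose $s_0>0$ with $g^*(s_0)=b\mu$, and set
$$w(x)=\mu^{-1}g^*\big((s_0+\mu\,\nu\cdot(x-y))^+\big)-b .$$
We have $w\le0$ on $\overline P$, $w(y)=0$, and $\operatorname{div}\nabla\Phi(\nabla w)=\mu$ on $\{w>-b\}$. Therefore
$$\int_P(\nabla\Phi(\nabla w)-\sigma)\cdot\nabla(w-u)^+=-\int_P(\mu+\rho)(w-u)^+\le0 .$$
Thus $w\le u$, and comparing normal derivatives at $y$ gives $g'(\alpha(y))\le s_0$. In particular,

$$\Phi^*(\nabla\Phi(\theta\nu))\le b\mu\qquad\text{if }0\le\theta\le\alpha(y). \tag{4}$$

The same argument for $-u$ and $\Phi(-\,\cdot)$ shows that $\sigma\cdot\nu=g'(\alpha)$ is bounded on $\Sigma$.

The set $\partial P\setminus\Sigma$ is a finite union of faces of dimension $n-2$. It can be cut off by functions whose gradients are bounded in $L^2$ and have supports of measure tending to $0$. Since $\sigma\in L^2$, the divergence theorem gives

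$$\int_\Sigma\sigma\cdot\nu=-\int_P\rho . \tag{5}$$

*Step 2: a set to be covered.* Put $t=1/\mu$ and $c(x,z)=t\,\Phi^*((x-z)/t)$. Define
$$Z^+=\{y+t\nabla\Phi(\theta\nu(y)):y\in\Sigma,\ 0<\theta<\alpha(y)\},$$
$$Z^-=\{y+t\nabla\Phi(\theta\nu(y)):y\in\Sigma,\ \alpha(y)\le\theta\le0\}.$$
Over one facet, use $s=g'(\theta)$ as a parameter. The point $y+t\nabla\Phi(\theta\nu)$ equals $y+ts\nu$ plus a tangential vector depending only on $s$. This parametrization is injective and has Jacobian $t$. Hence $|Z^-|\le t\int_\Sigma(\sigma\cdot\nu)^-$.

Let $x=y+t\nabla\Phi(\theta\nu)\in Z^+$. Then $\nu\cdot(x-y)>0$, so $x\notin\overline P$. Also $\nabla_zc(x,y)=-\theta\nu$, so $y$ is the unique minimizer on $\overline P$ of the strictly convex function $c(x,\cdot)$. Different facets therefore give disjoint parts of $Z^+$, and $|Z^+|=t\int_\Sigma(\sigma\cdot\nu)^+$. By (5), the set $V=(P\setminus Z^-)\cup Z^+$ satisfies

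$$|V|\ge|P|-t\int_P\rho . \tag{6}$$

*Step 3: contact points.* Let $x\in V$, and let $z$ minimize $u+c(x,\cdot)$ on $\overline P$. We claim that $z\in P$. Otherwise $z$ minimizes $c(x,\cdot)$ on $\partial P$, because $u$ vanishes there.

If $x\in Z^+$ is written as above, this forces $z=y$. The outer normal derivative of $u+c(x,\cdot)$ at $y$ is $\alpha(y)-\theta>0$, contrary to minimality.

If $x\in P$, the smooth convex set $\{c(x,\cdot)<c(x,z)\}$ contains $x$ and misses $\partial P$. It thus lies in $P$ and touches $\partial P$ at $z$. So $z\in\Sigma$ and $\nabla_zc(x,z)=-\theta\nu(z)$ with $\theta<0$, that is, $x=z+t\nabla\Phi(\theta\nu(z))$. Minimality gives $\alpha(z)\le\theta$. Hence $x\in Z^-$, which is again a contradiction.

Since $z\in P$, the first-order condition gives $x=z+t\sigma(z)$. Compare the value at $z$ with the value at $x$ if $x\in P$. If $x\in Z^+$, compare it with the value at $y$ and use (4). In both cases $u(z)+c(x,z)\le b$, and so $\Phi^*(\sigma(z))\le2b\mu$.

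*Step 4: the area formula.* Let $\Gamma$ be the set of those $z\in P$ which satisfy $\Phi^*(\sigma(z))\le2b\mu$ and minimize $u+c(z+t\sigma(z),\cdot)$ on $\overline P$. This set is relatively closed, and $V\subseteq(\mathrm{id}+t\sigma)(\Gamma)$ by Step 3.

Put $B=\nabla^2\Phi(\nabla u)$. At almost every point of $\Gamma$ the function $u$ is twice differentiable and $\nabla^2u+t^{-1}B^{-1}\ge0$. There the matrix $I+t\nabla\sigma=I+tB\nabla^2u$ is similar to a positive semidefinite matrix, and its trace is $n-t\rho$. Since $|t\rho|\le1$,
$$0\le\det(I+t\nabla\sigma)\le(1-t\rho/n)^n\le e^{-t\rho}\le1-t\rho+t^2\rho^2 .$$
The area formula holds for continuous maps in $W^{1,m}_{\rm loc}$ with $m>n$ ([21]), so $|V|\le\int_\Gamma\det(I+t\nabla\sigma)$. With $N=P\setminus\Gamma$, this and (6) give
$$|N|\le t\int_N\rho+t^2\|\rho\|_2^2\le\tfrac12|N|+\tfrac32t^2\|\rho\|_2^2 .$$
As $N\supseteq\{\Phi^*(\sigma)>2b\mu\}$, the proof is complete. □

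**Lemma 3.** *In the setting of Lemma 2, inequality (2) holds on $P$.*

*Proof.* Fix $\lambda>0$ and put $m=|\rho|\min\{1,|\rho|/\lambda\}$. Let $\tilde u$ minimize $\int_P(\Phi(\nabla v)+\lambda|v-u|)$ over $H_0^1(P)$. Truncation shows that $|\tilde u|\le b$.

Put $\tilde\sigma=\nabla\Phi(\nabla\tilde u)$, $\tilde\rho=-\operatorname{div}\tilde\sigma$ and $E=\{u\ne\tilde u\}$. The optimality condition says that $|\tilde\rho|\le\lambda$, and that $\tilde\rho=\lambda\operatorname{sign}(u-\tilde u)$ on $E$. Both $u$ and $\tilde u$ belong to $W^{2,2}_{\rm loc}$, so $\tilde\sigma=\sigma$ and $\tilde\rho=\rho$ almost everywhere outside $E$.

By monotonicity, $\int(\rho-\tilde\rho)[u-\tilde u]_k\ge0$. Dividing by $k$ and letting $k\downarrow0$, we get $\lambda|E|\le\int_E|\rho|$. Since $|\rho|\le\lambda/4+m$, it follows that
$$\lambda|E|\le\int_E|\rho|\le\tfrac43\int_Em .$$
Outside $E$ we have $\tilde\rho^2/\lambda=m$. Hence

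$$\lambda|E|\le\lambda^{-1}\|\tilde\rho\|_2^2\le\tfrac43\int m,\qquad\|\rho-\tilde\rho\|_1\le\tfrac83\int m . \tag{7}$$

Lemma 2 applies to $\tilde u$ for every $\mu\ge\lambda$. Integrating in $\mu$ gives
$$\int(\Phi^*(\tilde\sigma)-2b\lambda)^+\le6b\lambda^{-1}\|\tilde\rho\|_2^2 .$$
By convexity, $\Phi^*(\sigma)\le\Phi^*(\tilde\sigma)+\nabla u\cdot(\sigma-\tilde\sigma)$. The last term vanishes outside $E$, so
$$\int_E\Phi^*(\sigma)\le\int_E\Phi^*(\tilde\sigma)+\int_P(\rho-\tilde\rho)u .$$
Combining these inequalities with (7), we obtain
$$\int(\Phi^*(\sigma)-2b\lambda)^+\le\int(\Phi^*(\tilde\sigma)-2b\lambda)^++2b\lambda|E|+b\|\rho-\tilde\rho\|_1\le\tfrac{40}3\,b\int m .\qquad\square$$

**Theorem 1.** *Let $\Phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous with $0\in\operatorname{int}(\operatorname{dom}\Phi)$, and let $\rho\in L^1(\Omega)$. Suppose that $u$ minimizes*
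$$I(v)=\int_\Omega(\Phi(\nabla v)-\rho v)$$
*over $X$. Then there is $\sigma\in L^1(\Omega;\mathbb R^n)$ such that*
$$\sigma\in\partial\Phi(\nabla u)\ \text{ a.e.},\qquad-\operatorname{div}\sigma=\rho .$$
*If $\Phi\ge\Phi(0)=0$ and $b>\|u\|_\infty$, then $\sigma$ can be chosen to satisfy (2).*

*Proof.* Subtracting an affine function from $\Phi$ changes $I$ by a constant and $\sigma$ by a constant vector. We may thus assume $\Phi\ge\Phi(0)=0$. Fix $b>\|u\|_\infty$.

*Step 1: approximation.* Mollify the Moreau envelope $\Phi\,\square\,j|\cdot|^2$, add $|\cdot|^2/j$, and subtract the tangent at $0$. For small enough mollification radii this gives regular integrands $\Phi_j$ such that:

- $\Phi_j\le\Phi+o(1)$ uniformly on bounded sets;
- $\liminf\Phi_j(p_j)\ge\Phi(p)$ whenever $p_j\to p$.

Let $P_j$ be open convex polytopes increasing to $\Omega$. Put $\rho_j=[\rho]_j1_{P_j}$ and $I_j(v)=\int(\Phi_j(\nabla v)-\rho_jv)$. Let $u_j$ minimize
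$$I_j(v)+\int|\rho_j|(|v|-b)^+$$
over $H_0^1(P_j)$. Truncation gives $|u_j|\le b$. With $\sigma_j=\nabla\Phi_j(\nabla u_j)$, the optimality condition reads

$$-\operatorname{div}\sigma_j=\rho_j-\xi_j\ \text{ in }P_j,\qquad|\xi_j|\le|\rho_j|,\qquad\xi_ju_j=b|\xi_j| . \tag{8}$$

*Step 2: the penalty disappears.* Pass to a subsequence with $u_j\to w$ weakly\* in $L^\infty$. For fixed $k$ we have $R_ku_j\to R_kw$ in $C^1$. By Fatou's lemma and (3),
$$I(u)\le I(R_kw)\le\liminf_j\int\Phi_j(\nabla u_j)-\int\rho R_kw .$$
Letting $k\to\infty$, we obtain

$$I(u)\le\liminf_jI_j(u_j). \tag{9}$$

Also $I(R_ku)\to I(u)$, by (3) and the minimality of $u$. For fixed $k$ and large $j$, convexity and (8) give
$$(b-\|u\|_\infty)\|\xi_j\|_1\le\int\xi_j(u_j-R_ku)\le I_j(R_ku)-I_j(u_j).$$
Letting $j\to\infty$ and then $k\to\infty$ shows that $\xi_j\to0$ in $L^1$.

*Step 3: the limit.* Lemma 3 applies to $\Phi_j$, $\sigma_j$ and $\rho_j-\xi_j$, and $\rho_j-\xi_j\to\rho$ in $L^1$. The $\Phi_j$ are uniformly bounded on some ball $B_r$, so $\Phi_j^*(s)\ge r|s|-C$. The right-hand side of (2) tends to $0$ as $\lambda\to\infty$, uniformly along a convergent sequence in $L^1$. Hence $(\sigma_j)$ is equi-integrable. Along a subsequence $\sigma_j\rightharpoonup\sigma$ in $L^1$, and $-\operatorname{div}\sigma=\rho$ in $\Omega$.

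For $c\ge0$ and finitely many points $q_i\in\operatorname{dom}\Phi$,
$$\max_i(q_i\cdot s-\Phi(q_i)-c)^+\le(\Phi_j^*(s)-c)^++o(1)\quad\text{uniformly in }s.$$
Weak lower semicontinuity and monotone convergence then give
$$\int(\Phi^*(\sigma)-c)^+\le\liminf_j\int(\Phi_j^*(\sigma_j)-c)^+ .$$
With $c=2b\lambda$, this proves (2).

By (8), $\int\Phi_j^*(\sigma_j)=-I_j(u_j)-b\|\xi_j\|_1$. So the case $c=0$ and (9) give $\int\Phi^*(\sigma)\le-I(u)$. Therefore
$$\int\big(\Phi(\nabla R_ku)+\Phi^*(\sigma)-\sigma\cdot\nabla R_ku\big)\le I(R_ku)-I(u)\to0 .$$
The integrands are nonnegative. By Fatou's lemma along a subsequence, $\Phi(\nabla u)+\Phi^*(\sigma)=\sigma\cdot\nabla u$ almost everywhere. This means that $\sigma\in\partial\Phi(\nabla u)$. □

*Remark 1.* Multiplying (2) by $\lambda^{q-2}$ and integrating over $\lambda>0$ gives

$$\int\Phi^*(\sigma)^q\le\frac{7q}{2-q}\,(2b)^q\int|\rho|^q,\qquad1<q<2 . \tag{10}$$

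Since $\Phi^*(s)\ge r|s|-C$, the flux belongs to $L^q$ whenever $\rho$ does. For $\rho\in L^2$, inequality (2) places it in weak $L^2$.

**Corollary 1.** *Let $S=\partial\Phi$, with $\Phi$ as in Theorem 1.*

*(i) If $\Phi(p)/|p|\to\infty$ as $|p|\to\infty$, then $L^n(\Omega)\subseteq R(T_A)$.*

*(ii) If $\operatorname{dom}\Phi$ is bounded, then $L^1(\Omega)\subseteq R(T_A)$.*

*Proof.* Normalize $\Phi$ as before. The direct method gives a minimizer $u$ of $I$, in $W_0^{1,1}(\Omega)$ in case (i) and in $\mathrm{Lip}_0(\Omega)$ in case (ii). In case (i), comparison with $[u]_k$ and Lemma 1 show that $u$ is bounded. Now apply Theorem 1. □

## 4 The range of a monotone operator composed with the gradient

A general monotone law has no conjugate function, so Lemma 2 is not available. We exclude concentration of the flux by projecting onto sets of Lipschitz functions.

For a compact convex neighborhood $Q$ of $0$, put
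$$\mathcal K_Q=\{v\in\mathrm{Lip}_0(\Omega):\nabla v\in Q\text{ a.e.}\},$$
and let $\Pi_Q$ be the projection of $L^2(\Omega)$ onto $\mathcal K_Q$.

This projection is nonexpansive in $L^\infty$. Indeed, let $v=\Pi_Qf$, $w=\Pi_Qg$ and $\psi=(v-w-\|f-g\|_\infty)^+$. Then $v-\psi$ and $w+\psi$ belong to $\mathcal K_Q$. Adding the two projection inequalities gives $\int(v-w-f+g)\psi\le0$, so $\psi=0$.

*Remark 2.* Suppose that $B_r\subseteq Q$ and that $v$ maximizes $\int gw$ over $w\in\mathcal K_Q$, where $g\in L^1$. Theorem 1 for $\Phi=\delta_Q$ gives $\tau\in L^1$ with $\tau\in N_Q(\nabla v)$ and $-\operatorname{div}\tau=g$. Here $\Phi^*(\tau)\ge r|\tau|$. By (2), these fields can be chosen equi-integrable when $r$ is fixed, the functions $v$ are uniformly bounded, and the functions $g$ are equi-integrable.

The next lemma is essentially due to Brézis and Stampacchia ([7]). We prove it in the form we need.

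**Lemma 4.** *Let $a:\mathbb R^n\to\mathbb R^n$ be Lipschitz and strongly monotone.*

*(i) If $u\in H_0^1(\Omega)$ and $v=\Pi_Qu$, then $\int a(\nabla v)\cdot\nabla(u-v)\ge0$.*

*(ii) Let $\rho\in L^\infty(\Omega)$, and let $u\in\mathcal K_Q$ satisfy*
$$\int a(\nabla u)\cdot\nabla(v-u)\ge\int\rho(v-u)\qquad\forall v\in\mathcal K_Q.$$
*Then $g=-\operatorname{div}a(\nabla u)$ belongs to $L^1$. Moreover, $\int\Theta(g)\le\int\Theta(\rho)$ for every even $\Theta$ whose derivative is an increasing homeomorphism of $\mathbb R$.*

*Proof.* Let $f\in\mathcal K_Q$, let $t>0$, and let $\beta$ be an odd increasing homeomorphism of $\mathbb R$. We claim that

$$-\operatorname{div}a(\nabla v_t)=\beta((f-v_t)/t) \tag{11}$$

has a solution $v_t\in\mathcal K_Q$. The functions in $\mathcal K_Q$ are uniformly bounded, so in proving this we may make $\beta$ constant near $\pm\infty$. The Browder–Minty theorem then gives a solution in $H_0^1(\Omega)$.

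Let $h$ be the support function of $Q$. For $y\notin\Omega$, choose $\xi\in\partial Q$ such that $\ell(x)=\xi\cdot(x-y)$ is positive on $\Omega$. Choose $z$ with $h(z)=\xi\cdot z=1$. For $x\in\Omega$ the point $x-\ell(x)z$ lies outside $\Omega$, so $f(x)\le\ell(x)$. Testing (11) with $(v_t-\ell)^+$ gives $v_t(x)\le\ell(x)\le h(x-y)$ in $\Omega$. Symmetrically, $-v_t(x)\le h(y-x)$.

Hence, for any $z\in\mathbb R^n$, the function $\psi=(v_t(\cdot+z)-v_t-h(z))^+$ vanishes outside $\Omega\cap(\Omega-z)$. Where $\psi>0$ we have $(f-v_t)(\cdot+z)\le f-v_t$. Test (11) and its translate with $\psi$ and subtract. Strong monotonicity gives $\psi=0$, which proves the claim.

Testing (11) with $f-v_t$ gives
$$0\le\int\beta\Big(\frac{f-v_t}t\Big)(f-v_t)=\int a(\nabla v_t)\cdot\nabla(f-v_t)\le C .$$
So, as $t\downarrow0$, $v_t\to f$ in measure, and hence weakly in $H_0^1$. The first inequality and strong monotonicity give, for some $c>0$,
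$$c\|\nabla(f-v_t)\|_2^2\le\int a(\nabla f)\cdot\nabla(f-v_t)\to0 .$$

For (i), take $f=v$ and $\beta=\mathrm{id}$. The projection inequality gives
$$0\le\int(u-v)(v-v_t)=t\int a(\nabla v_t)\cdot\nabla(u-v).$$
Divide by $t$ and let $t\downarrow0$.

For (ii), take $f=u$ and $\beta=(\Theta')^{-1}$, and let $g_t$ be the right-hand side of (11). The variational inequality and monotonicity give $\int(\rho-g_t)(u-v_t)\ge0$. Since $u-v_t=t\Theta'(g_t)$, convexity yields $\int\Theta(g_t)\le\int\Theta(\rho)$. Thus $g_t\rightharpoonup g$ in $L^1$, and the inequality passes to the limit. □

The following local form of Minty's argument needs only weak convergence in $L^1$ of the fluxes and their divergences.

**Lemma 5.** *Let $v_j\in\mathrm{Lip}_0(\Omega)$ converge in $L^1$ to $u\in X$. Let $\sigma_j\rightharpoonup\sigma$ and $-\operatorname{div}\sigma_j=g_j\rightharpoonup g$ in $L^1$. Then there is a null set $Z$ with the following property. If $q\in\mathbb R^n$, $s_j\to s$ in $\mathbb R^n$, and $(\sigma_j-s_j)\cdot(\nabla v_j-q)\ge0$ a.e. for all large $j$, then $(\sigma-s)\cdot(\nabla u-q)\ge0$ on $\Omega\setminus Z$.*

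*Proof.* Almost every $x_0$ is a Lebesgue point of $\sigma$ and $g$ at which
$$t^{-1}(u(x_0+ty)-u(x_0))\to\nabla u(x_0)\cdot y\quad\text{in }L^1(B_1)\text{ as }t\downarrow0.$$
Fix such a point, and put $e=\nabla u(x_0)-q$ and $\ell(x)=u(x_0)+q\cdot(x-x_0)$. Let $\zeta\ge0$ be smooth and supported in $B_1$, with $\int\zeta=1$. Put $\zeta_t=\zeta((\cdot-x_0)/t)$ and $w_j=[v_j-\ell]_{t|e|}$. For small $t$,
$$0\le\int\zeta_t(\sigma_j-s_j)\cdot\nabla w_j=\int g_j\zeta_tw_j-\int w_j(\sigma_j-s_j)\cdot\nabla\zeta_t .$$
Let $j\to\infty$, divide by $t^n$, and let $t\downarrow0$. The first term on the right tends to $0$, and we are left with
$$0\le-\int(e\cdot y)\,(\sigma(x_0)-s)\cdot\nabla\zeta(y)\,dy=(\sigma(x_0)-s)\cdot e .\qquad\square$$

**Lemma 6.** *Let $U$ be an open convex neighborhood of $0$, and let $u\in X$ satisfy $\nabla u\in U$ a.e. Let $(g_j)$ be equi-integrable. For $0<\varepsilon<1/2$ there are compact convex neighborhoods $Q_\varepsilon\subseteq(1-\varepsilon)\overline U$ of $0$ such that*
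$$\sup_j\int|g_j|\,|u-\Pi_{Q_\varepsilon}u|=o(\varepsilon)\qquad(\varepsilon\downarrow0).$$

*Proof.* Take $Q_\varepsilon=(1-\varepsilon)\overline U\cap B_R$ and write $\Pi=\Pi_{Q_\varepsilon}$. The function
$$e_\varepsilon=(1-\varepsilon)u-\Pi((1-\varepsilon)u)$$
is bounded by $2\|u\|_\infty$. By (3), each $(1-\varepsilon)R_ku$ belongs to $\mathcal K_{Q_\varepsilon}$ for large $R$. So $e_\varepsilon\to0$ in $L^2$ as $R\to\infty$. Choose $R\ge1/\varepsilon$ so large that
$$\|e_\varepsilon\|_2+\sup_j\int|g_j||e_\varepsilon|\le\varepsilon^2 .$$
Put $v_\varepsilon=\Pi u$ and $\varphi_\varepsilon=(u-v_\varepsilon)/\varepsilon$. Then

$$\varphi_\varepsilon-\varepsilon^{-1}e_\varepsilon=u+\varepsilon^{-1}\big(\Pi((1-\varepsilon)u)-\Pi u\big), \tag{12}$$

and this function is bounded by $2\|u\|_\infty$. In particular, $(\varphi_\varepsilon)$ is bounded in $L^2$.

The function $v_\varepsilon$ maximizes $\int\varphi_\varepsilon w$ over $\mathcal K_{Q_\varepsilon}$. Remark 2 gives equi-integrable fields $\tau_\varepsilon\in N_{Q_\varepsilon}(\nabla v_\varepsilon)$ with $-\operatorname{div}\tau_\varepsilon=\varphi_\varepsilon$. Let $(\tau,\varphi)$ be a weak limit of $(\tau_\varepsilon,\varphi_\varepsilon)$ along a sequence $\varepsilon\downarrow0$. By Lemma 5, almost everywhere we have $\tau\cdot(\nabla u-q)\ge0$ for all $q\in U$. Since $\nabla u$ lies in the open set $U$, we get $\tau=0$, and so $\varphi=0$.

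Thus $\varphi_\varepsilon\rightharpoonup0$ in $L^2$. Multiplying (12) by $\varphi_\varepsilon$ and using the projection inequality, we find
$$\|\varphi_\varepsilon\|_2^2\le\int\varphi_\varepsilon(u+\varepsilon^{-1}e_\varepsilon)\to0 .$$
The functions (12) therefore tend to $0$ boundedly in measure. The equi-integrability of $(g_j)$ and the choice of $R$ finish the proof. □

**Theorem 2.** *Let $S_0$ be a maximal monotone operator on $\mathbb R^n$ whose domain is open and contains $0$. Let $K$ be a closed convex neighborhood of $0$, and put $S=S_0+N_K$. Assume one of the following:*

*(a) $S$ is $3^*$-monotone, $R(S)=\mathbb R^n$ and $\rho\in L^n(\Omega)$;*

*(b) $D(S)$ is bounded and $\rho\in L^1(\Omega)$.*

*Then for every $\kappa\ge0$ there are $u\in X$ and $\sigma\in L^1(\Omega;\mathbb R^n)$, with $\sigma\cdot\nabla u\in L^1(\Omega)$, such that*
$$\sigma\in S(\nabla u)\ \text{ a.e.},\qquad\kappa u-\operatorname{div}\sigma=\rho,\qquad\int\sigma\cdot\nabla u\le\int(\rho-\kappa u)u .$$

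*Proof.* Subtracting a constant vector, we may assume $0\in S_0(0)$. The operator $S$ is maximal monotone. The sets $U=D(S_0)$ and $V=U\cap\operatorname{int}K$ are convex, and $V\subseteq D(S)\subseteq\overline V$. For $p\in U$, let $s(p)$ be the element of least norm in $S_0(p)$.

*Step 1: approximation.* Let $Q_j\subseteq V$ be increasing compact convex neighborhoods of $0$ whose interiors cover $V$. Let $Y_j$ be the Yosida approximation of $S_0$ with parameter $\eta_j\le1/j$, and put $a_j=Y_j+\eta_j\,\mathrm{id}$.

The maps $a_j$ are Lipschitz and strongly monotone, and they vanish at $0$. They are uniformly bounded on compact subsets of $U$ and converge to $s$ pointwise on $U$. Also $Y_j(p)\in S_0(p')$, where $p'=p-\eta_jY_j(p)$. Choose $\eta_j$ so small that $p'\in V$ and $|p-p'|\le1$ for all $p\in Q_j$.

For every $M>0$ there is $C_M$, independent of $j$, such that

$$a_j(p)\cdot p\ge M|p|-C_M\qquad\forall p\in Q_j . \tag{13}$$

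This is clear in case (b). In case (a), use $a_j(p)\cdot p\ge Y_j(p)\cdot p'$, and apply Definition 2 to the point $0$ and the vectors $\pm\sqrt n\,Me_i\in R(S)$.

By the Hartman–Stampacchia theorem ([18]) there is $u_j\in\mathcal K_{Q_j}$ such that, with $\sigma_j=a_j(\nabla u_j)$ and $\rho_j=[\rho]_j-\kappa u_j$,

$$\int\sigma_j\cdot\nabla(v-u_j)\ge\int\rho_j(v-u_j)\qquad\forall v\in\mathcal K_{Q_j}. \tag{14}$$

We have $\|u_j\|_\infty\le b$ for some $b$ independent of $j$. This is clear in case (b). In case (a), take $v=[u_j]_k$ and apply (13) and Lemma 1.

With $v=0$ we see that the nonnegative functions $\sigma_j\cdot\nabla u_j$ are bounded in $L^1$. By (13), $(\nabla u_j)$ is equi-integrable. Along a subsequence, $u_j\to u\in X$ in $L^2$ and $\nabla u_j\rightharpoonup\nabla u$ in $L^1$. In particular, $\nabla u\in\overline V$ a.e.

By the de la Vallée Poussin criterion there is $\Theta$ as in Lemma 4 with $\int\Theta(|\rho|+\kappa b)<\infty$. So Lemma 4(ii) shows that the functions $g_j=-\operatorname{div}\sigma_j$ are equi-integrable.

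*Step 2: a pointwise inequality.* Fix $r>0$ with $B_r\subseteq U$. Let $0<\varepsilon<1$, and let $Q\subseteq(1-\varepsilon)\overline U$ be compact. The $a_j$ are uniformly bounded on the compact set $Q+\varepsilon B_r\subseteq U$. For $q\in Q$ and $a_j(p)\ne0$, apply monotonicity to the points $p$ and $q+\varepsilon r\,a_j(p)/|a_j(p)|$. This gives

$$\varepsilon r|a_j(p)|\le(a_j(p)-a_j(q))\cdot(p-q)+C_{Q,\varepsilon}(1+|p|)\qquad\forall p\in\mathbb R^n,\ q\in Q. \tag{15}$$

With $q=0$, it follows that $(\sigma_j)$ is bounded in $L^1$.

*Step 3: $\nabla u\in U$ almost everywhere.* The function $d(p)=\min\{1,\operatorname{dist}(p,\mathbb R^n\setminus U)\}$ is concave on $\overline U$. Let $E=\{\nabla u\notin U\}$. Weak upper semicontinuity gives $\int_Ed(\nabla u_j)\to0$. Along a subsequence, $d(\nabla u_j)\to0$ a.e. on $E$.

By Fatou's lemma, $(\nabla u_j(x),\sigma_j(x))$ has a cluster point for almost every $x$. Every such cluster point belongs to the closed set $G(S_0)$. For almost every $x\in E$, however, its first component lies outside $U=D(S_0)$. Hence $|E|=0$.

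*Step 4: $(\sigma_j)$ is equi-integrable.* Take $Q_\varepsilon$ from Lemma 6 and put $v_j=\Pi_{Q_\varepsilon}u_j$. By Lemma 4(i),
$$\int(\sigma_j-a_j(\nabla v_j))\cdot\nabla(u_j-v_j)\le\int g_j(u_j-v_j).$$
The integrand on the left is nonnegative, and $u_j-v_j\to u-\Pi_{Q_\varepsilon}u$ boundedly in measure. Let $E_j$ be measurable sets with $|E_j|\to0$. Integrating (15) over $E_j$, we obtain
$$\limsup_j\int_{E_j}|\sigma_j|\le\frac1{\varepsilon r}\sup_j\int|g_j|\,|u-\Pi_{Q_\varepsilon}u| .$$
The right-hand side tends to $0$ as $\varepsilon\downarrow0$, which proves the claim.

*Step 5: the limit.* By (14), $u_j$ maximizes $\int(\rho_j-g_j)v$ over $\mathcal K_{Q_j}$. Remark 2 gives equi-integrable fields $\tau_j\in N_{Q_j}(\nabla u_j)$ with $-\operatorname{div}(\sigma_j+\tau_j)=\rho_j$. Along a subsequence, $\sigma_j+\tau_j\rightharpoonup\sigma$ in $L^1$, and $-\operatorname{div}\sigma=\rho-\kappa u$. Moreover, almost everywhere,

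$$(\sigma_j+\tau_j-a_j(q))\cdot(\nabla u_j-q)\ge0\qquad\forall q\in Q_j . \tag{16}$$

By Lemma 5, for almost every $x$ the pair $(p,w)=(\nabla u(x),\sigma(x))$ satisfies $(w-s(q))\cdot(p-q)\ge0$ for all $q\in V$. Any $(\bar p,\bar w)\in G(S)$ satisfies the same inequalities. Add them for $q=(1-t)(p+\bar p)/2\in V$, where $0<t<1$:
$$w\cdot(p-q)+\bar w\cdot(\bar p-q)\ge\frac{2t}{1-t}\,s(q)\cdot q\ge0 .$$
As $t\downarrow0$ we get $(w-\bar w)\cdot(p-\bar p)\ge0$. By maximality, $\sigma\in S(\nabla u)$ a.e.

Finally, the field $q=t\nabla u\,1_{\{|\nabla u|\le k\}}$, with $0<t<1$, takes its values in a compact subset of $V$. Insert it in (16), integrate, and let $j\to\infty$. Since $s(q)\cdot(\nabla u-q)\ge0$, we obtain $\int\sigma\cdot q\le\int(\rho-\kappa u)u$. As $\sigma\cdot\nabla u\ge0$, letting $t\uparrow1$ and $k\to\infty$ completes the proof. □

**Corollary 2.** *Let $D(S)$ be bounded, where $S$ is either $\partial\Phi$ with $\Phi$ as in Theorem 1, or $S_0+N_K$ as in Theorem 2. Then:*

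*(i) $R(T_A)\cap L^1(\Omega)=A^*(R(T))\cap L^1(\Omega)=L^1(\Omega)$;*

*(ii) $\operatorname{cl}(R(T_A))=\operatorname{cl}(A^*(R(T)))$ in the norm of $\mathrm{Lip}_0(\Omega)^*$;*

*(iii) the operator $u\mapsto T_A(u)\cap L^2(\Omega)$ is maximal monotone and surjective on $L^2(\Omega)$.*

*Proof.* Corollary 1 and Theorem 2 give
$$A^*(C_c^\infty(\Omega;\mathbb R^n))\subseteq L^1(\Omega)\subseteq R(T_A)\subseteq A^*(R(T))\subseteq A^*(L^1(\Omega;\mathbb R^n)).$$
The first of these sets is dense in the last one. This proves (i) and (ii).

The operator in (iii) is monotone, and it is surjective by (i). By Minty's theorem it remains to solve $\rho\in u+T_A(u)$ for $\rho\in L^2$. For $S_0+N_K$, this is Theorem 2 with $\kappa=1$. For $\partial\Phi$, let $u$ minimize $I+\frac12\|\cdot\|_2^2$ and apply Theorem 1 with the datum $\rho-u$. □

*Remark 3.* The intersection with $L^1$ cannot be omitted in Corollary 2(i). Every finite measure belongs to $A^*(R(T))=\operatorname{div}L^1$. However, for the Born–Infeld law with $n\ge3$, some measures lie outside $R(T_A)$ ([9, Theorems 1.7 and 1.8]).

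The $3^*$-monotonicity cannot be omitted in Theorem 2(a), since $R(T_A)=\{0\}$ when $S$ is the rotation of the plane by a right angle. We do not know whether Theorem 2 holds without the decomposition $S=S_0+N_K$ for operators other than subdifferentials.

The convexity of $\Omega$ cannot be omitted from either theorem.

*Example 1.* Let $n=2$. Define $w$ by $w(1)=0$ and $w'(r)=\min\{1,\max\{3-r,-1/2\}\}$, so that $w(25/4)=0$. Put
$$\Omega=\{1<|x|<25/4\},\qquad u(x)=w(|x|),\qquad\Phi(p)=\tfrac12|p|^2+|p-e_1|+\delta_{B_1}(p).$$
The law $\partial\Phi$ is of the kind allowed in both theorems.

We have $\nabla u=e_1$ exactly on $L=(1,2]\times\{0\}$. Outside $L$, let $\eta=(\nabla u-e_1)/|\nabla u-e_1|$. In terms of the polar angle $\vartheta\in(0,2\pi)$,
$$\eta=(-\sin(\vartheta/2),\cos(\vartheta/2))\qquad\text{for }|x|\le2,$$
so $\eta$ jumps by $2e_2$ across $L$. For $|x|>2$ we have $|\nabla\eta|\le C/|x-2e_1|$. Hence there is $\rho\in L^1(\Omega)$ such that

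$$\int\rho v=\int(\nabla u+\eta)\cdot\nabla v+2\int_1^2v(r,0)\,dr\qquad\forall v\in\mathrm{Lip}_0(\Omega). \tag{17}$$

Every $v\in\mathrm{Lip}_0(\Omega)$ with $|\nabla v|\le1$ satisfies $v\le u$ on $L$. So (17) and convexity show that $u$ minimizes $I$.

Suppose that $(\tilde u,\sigma)$ solves (1) with $\sigma\in L^1$. Taking $v=\tilde u-u$ in (17) gives $\tilde u=u$, by strong monotonicity. Then $\sigma=\nabla u+\eta+\gamma\nabla u$ with $\gamma\in L^1$. Now take $v=u\,\zeta(\vartheta)$ with $\zeta$ smooth and $2\pi$-periodic. We obtain
$$\int\gamma|\nabla u|^2\zeta(\vartheta)=\zeta(0).$$
This fails when $0\le\zeta\le1=\zeta(0)$ and the support of $\zeta$ is small enough. Thus $\rho\notin R(T_A)$.

## 5 Applications

We apply the results to an optimization problem in $L^1$ and to a complementarity problem. The domain $\Omega$ is again convex.

### 5.1 Existence of a solution to an optimization problem of linear growth

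**Theorem 3.** *Let $F:\mathbb R^n\to\mathbb R$ be convex, with $c|s|-C\le F(s)\le C(1+|s|)$ for some $c,C>0$. For every $\rho\in L^1(\Omega)$,*
$$\min\Big\{\int F(\sigma):\sigma\in L^1(\Omega;\mathbb R^n),\ -\operatorname{div}\sigma=\rho\Big\}=\max_{u\in\mathrm{Lip}_0(\Omega)}\int(\rho u-F^*(\nabla u)),$$
*and both extrema are attained. If $\rho\in L^q(\Omega)$ with $1<q<2$, then the minimum is attained in $L^q$.*

*Proof.* The function $\Phi=F^*$ has a bounded domain containing $B_c$. Corollary 1 gives a pair $(u,\sigma)$ with $-\operatorname{div}\sigma=\rho$ and $F(\sigma)+F^*(\nabla u)=\sigma\cdot\nabla u$. The two objective values therefore agree at this pair. By the Young–Fenchel inequality, both $u$ and $\sigma$ are optimal. The last assertion follows from Remark 1. □

*Remark 4.* The minimization problem is of the type considered in [3, Theorem 3]. Take $g(\sigma)=\int F(\sigma)$ on $L^1$, and let $h$ be the indicator function of the constraint. Then $g$ is continuous and $0\in\operatorname{int}(R(\partial g)+R(\partial h))$.

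These conditions alone do not ensure attainment in a nonreflexive space, because the subgradient used in the proof in [3] may lie in the bidual. For instance, $g=\|\cdot\|$ and $h=\|\cdot-e_1\|$ on $c_0$ satisfy them. Yet Section 4 of [3] shows that arbitrarily small linear perturbations of $g+h$ can fail to attain their infimum. Theorem 3 above establishes attainment for all the integral problems just described.

### 5.2 Existence of a solution to a complementarity problem with a gradient constraint

**Theorem 4.** *Let $a$ be a single-valued maximal monotone operator on $\mathbb R^n$ whose domain is open and contains $0$. Let $\psi:\mathbb R^n\to\mathbb R$ be convex and differentiable, with $\psi(0)<0$ and $\{\psi\le0\}$ bounded. For every $\rho\in L^1(\Omega)$ there are $u\in\mathrm{Lip}_0(\Omega)$ and $\gamma\in L^1(\Omega)$ such that $\nabla u\in D(a)$ a.e., $a(\nabla u)\in L^1$, and*
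$$-\operatorname{div}\big(a(\nabla u)+\gamma\nabla\psi(\nabla u)\big)=\rho,\qquad\gamma\ge0,\qquad\psi(\nabla u)\le0,\qquad\gamma\,\psi(\nabla u)=0 .$$

*Proof.* Apply Theorem 2(b) with $S_0=a$, $K=\{\psi\le0\}$ and $\kappa=0$. By Slater's condition, the flux has the form $\sigma=a(\nabla u)+\gamma\nabla\psi(\nabla u)$, where $\gamma\ge0$ is measurable and vanishes wherever $\psi(\nabla u)<0$.

If $\psi(p)=0$, then $\nabla\psi(p)\cdot p\ge|\psi(0)|$. Together with the monotonicity of $a$, this gives
$$|\psi(0)|\,\gamma\le(\sigma-a(0))\cdot\nabla u .$$
Hence $\gamma$ is integrable, and so is $a(\nabla u)$. □
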